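# Amplification and Worst-Case Convergence Times for Nonlinear Consensus on Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how fast integrator agents agree over a balanced digraph when every edge carries the same continuous, odd, monotone static controller $\psi$. For $\psi$ concave on the positive axis, we bound the amplification in the feedback path by the iterates of one scalar map. The bound is sharp up to a constant factor in the number of edges, and it determines the worst-case time to halve the distance to a leader in the same sense. For the leaderless finite-time protocol with exponent $\alpha\in(0,1)$, the worst-case settling time on $n$ nodes with integer weights has exact order $2^{(1-\alpha)n/2}$. It remains exponential on simple digraphs of out-degree at most three. For Kuramoto oscillators with bounded natural frequencies, the worst-case coupling needed for cohesive phase locking has order $n^{3/2}$. Finally, for odd controllers with slopes between two positive constants, concave or not, we give a necessary and sufficient condition for polynomial convergence time on all balanced digraphs.

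## 1. Introduction

Consensus protocols are meant for large networks, so the growth of their convergence time with the network size is a basic concern. Passivity explains convergence over undirected graphs, where the feedback path inherits the passivity of the edge controllers (Arcak, 2007; Bürger et al., 2014).

Yue and Zelazo (2025a) studied the directed version of this architecture. They sorted consensus problems by whether the dynamics are linear and whether the graph is directed, and placed balanced digraphs between undirected and general ones. Balance restores passivity of the feedback path for the linear protocol. For nonlinear systems on balanced digraphs they gave a sufficient condition for stabilization, and later they treated agreement on other digraphs (Yue and Zelazo, 2025b). These results do not give convergence times.

For linear protocols, balance also restores speed. It preserves the average (Olfati-Saber and Murray, 2004) and yields polynomial convergence times (Nedić et al., 2009; Boczkowski et al., 2018). Unbalanced digraphs can be exponentially slow (see Charron-Bost et al., 2014). This suggests a question: *does balance still guarantee fast convergence when the common edge controller is nonlinear?* We take the controllers to be odd and identical on all edges, so that they introduce no asymmetry of their own.

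The closest quantitative results concern undirected graphs. Amir et al. (2025) proved sharp polynomial bounds for asynchronous $\ell^p$ averaging, and Gan (2026) studied their dependence on the graph. Wang and Xiao (2010) bounded the settling time of fractional-power protocols, and protocols of this type also converge in finite time on digraphs (Cao and Ren, 2013). Critical Kuramoto couplings have been studied on trees (Dekker and Taylor, 2012) and on oriented graphs (Delabays et al., 2018). To our knowledge, the worst case over balanced digraphs has not been determined for these nonlinear couplings.

Our contributions are as follows. For concave controllers, we prove a sharp inequality for the feedback path. It replaces the no-gain property of resistive networks (Wolaver, 1970), which fails under directed coupling. The inequality gives matching bounds on the convergence time with a leader, and bounds with a quadratic gap without one when $\psi$ is Lipschitz. For controllers with slopes between two positive constants, we characterize polynomial convergence in both settings. We then obtain sharp leaderless results for the finite-time protocol, for saturating controllers at large initial disagreement, and for Kuramoto oscillators.

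Section 2 introduces the model and the comparison tools. Section 3 analyzes the feedback path, and Section 4 treats convergence times. Sections 5 and 6 contain case studies and concluding remarks.

**Notations.** We write $\operatorname{osc}y=\max_i y_i-\min_i y_i$ and $\|u\|_+=\sum_i\max(u_i,0)$. Vector inequalities are entrywise. The $k$-fold composition of a map $\Lambda$ is $\Lambda^k$.

## 2. Preliminaries

### 2.1. Balanced digraphs and network systems

A digraph $\mathcal G=(\mathbb V,\mathbb E)$ has $n\ge2$ nodes, $m$ edges and no loops. Parallel edges are allowed and represent integer weights. A digraph without them is *simple*. By a *balanced digraph* we mean a connected digraph in which each node has equal in-degree and out-degree. Then $n\le m$, and $\mathbb E$ splits into simple directed cycles. A *link* is a pair of opposite edges, and an *undirected graph* is a connected union of links.

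A controller $\psi:\mathbb R\to\mathbb R$ is *admissible* if it is continuous, odd, nondecreasing and positive on $(0,\infty)$. Such a controller is passive. We call it *concave* if it is concave on $[0,\infty)$.

We use the directed interconnection of Yue and Zelazo (2025a). The edge $e=(i,j)$ has input $\zeta_e=y_i-y_j$ and output $\mu_e=\psi(\zeta_e)$, and it acts only on agent $i$. Thus $u=-B_o\mu$, where $B_o$ is the out-incidence matrix, or

$$u_i=F_i(y):=\sum_{(i,j)\in\mathbb E}\psi(y_j-y_i).\tag{1}$$

The agents are integrators, $\dot x_i=u_i$ and $y_i=x_i$. We consider two problems.

- **Stabilization.** A leader $r$ is held at $x_r=0$. The *halving time at amplitude $R$* is the supremum, over $\|x(0)\|_\infty\le R$, of the first time at which $\|x\|_\infty\le R/2$.
- **Agreement.** There is no leader, and $\operatorname{osc}$ replaces $\|\cdot\|_\infty$ in this definition.

Let $T^s(m,R)$ and $T^a(m,R)$ be the suprema of these times over balanced digraphs with at most $m$ edges and, for $T^s$, over all leaders.

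Undirected graphs provide the baseline. Label the nodes so that $y_1\le\dots\le y_n$, and let $d_k=y_{k+1}-y_k$. On an undirected graph, $u_1+\dots+u_k$ is the sum of $|\mu_e|$ over the edges leaving $\{1,\dots,k\}$. This gives the no-gain property

$$\|u\|_+\ge\|\mu\|_\infty.\tag{2}$$

Along a leaderless trajectory, the sum of the $k$ smallest states therefore grows at rate at least $\psi(d_k)$, and by at most $kR$ in total. The halving time is thus at most $2n^2$ if $\psi(z)\ge z$ for $z\ge0$. It is at most $n^2R/\psi(R/2)$ if $\psi$ is concave, since $\psi$ is then subadditive on $[0,\infty)$.

### 2.2. Tools for estimating convergence times

Throughout, $\psi$ is admissible. The first lemma is the standard comparison principle.

**Lemma 1.** *Let $x,x'$ be $C^1$ curves with $x(0)\le x'(0)$. Suppose each node $i$ satisfies either $x_i\le x_i'$ at all times, or $\dot x_i\le F_i(x)$ and $\dot x_i'\ge F_i(x')$ at all times. Then $x\le x'$ for $t\ge0$.*

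*Proof.* If $i$ maximizes $x_i-x_i'$, then $F_i(x)\le F_i(x')$. Hence $\max_i(x_i-x_i')$ is nonincreasing wherever it is positive. ∎

In particular, solutions are unique and global in forward time, their maximum is nonincreasing, and their minimum is nondecreasing.

We also use the asymptotic regularity theorem of Baillon and Bruck (1996), in the form of Cominetti et al. (2014, Theorem 1). Let $\mathcal T$ be a nonexpansive self-map of a convex subset $C$ of a normed space, and let $x_k=(1-\theta)x_{k-1}+\theta\mathcal Tx_{k-1}$ with $x_0\in C$ and $0<\theta<1$. Then

$$\|x_N-\mathcal Tx_N\|\le\frac{\operatorname{diam}C}{\sqrt{\pi N\theta(1-\theta)}}.\tag{3}$$

The next lemma converts static estimates into times. Its first bound uses the monotone envelope argument of Amir et al. (2025, Section 3.2).

**Lemma 2.** *Let $\mathcal G$ be a balanced digraph with at most $m$ edges.*

*(i) Suppose $\|F(y)\|_+\ge J>0$ whenever $\operatorname{osc}y\ge R/2$. Then the halving time at amplitude $R$ is at most $mR/J$ with any leader. If $\psi$ is $L$-Lipschitz, it is at most $(mL/\pi)(mR/J)^2$ without a leader.*

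*(ii) Suppose a profile $v\in\mathbb R^n$ satisfies $v_r-\min_i v_i\ge R$ and $F_i(v)\le\epsilon$ for all $i\ne r$, where $\epsilon>0$. Then the halving time at amplitude $R$ with leader $r$ is at least $R/(2\epsilon)$.*

*(iii) Glue two copies of $\mathcal G$ at $r$. The leaderless halving time of the result at amplitude $2R$ is at least the halving time of $\mathcal G$ with leader $r$ at amplitude $R$.*

*Proof.* (i) With a leader, every solution under consideration lies between the solution $x$ starting from $x_i=-R$, $i\ne r$, and its negative. Lemma 1 gives $x(h)\ge x(0)$, and then $x(t+h)\ge x(t)$. Thus $F_i(x)\ge0$ for $i\ne r$, while $F_r(x)\le0$. Consequently $\frac{d}{dt}\sum_i x_i=\|F(x)\|_+\ge J$ as long as $\|x\|_\infty\ge R/2$. The sum can grow by at most $nR$.

Without a leader, the map $\mathcal T=I+F/(mL)$ preserves order and commutes with the addition of constants. It is therefore nonexpansive in $\|\cdot\|_\infty$ and preserves the cube $[\min x(0),\max x(0)]^n$. The Euler scheme with step $t/N$ is the iteration in (3) with $\theta=mLt/N$. Letting $N\to\infty$ gives

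$$\|F(x(t))\|_\infty\le R\sqrt{mL/(\pi t)}.$$

The left side is at least $J/m$ while $\operatorname{osc}x(t)\ge R/2$.

(ii) Translate so that $\min v=0$ and the leader is held at $R$. Start from $x_i=\min(v_i,R)$. Lemma 1 gives $x_i(t)\le v_i+\epsilon t$, so some agent stays at or below $\epsilon t$.

(iii) Give the copies opposite initial states. By oddness and uniqueness, $r$ stays at zero and $\operatorname{osc}x=2\|x\|_\infty$. ∎

## 3. An amplification analysis for directed coupling

In this section $\psi$ is admissible and concave, and $\psi_\infty=\sup\psi$. For finite $J\in[0,\psi_\infty]$, there is a unique $z_J\ge0$ with $2\psi(z_J)=J$. Define the *attenuation map* and the *defect* by

$$\Lambda(J)=\psi(2z_J),\qquad \omega(c)=2\psi(c/2)-\psi(c).$$

The map $\Lambda$ is continuous and nondecreasing, with $J/2\le\Lambda(J)\le J$. By concavity, $\omega$ is nonnegative and nondecreasing on $[0,\infty)$, and

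$$\psi(b)+\psi(c-b)\le\psi(c)+\omega(c)\qquad(0\le b\le c).\tag{4}$$

### 3.1. A substitute for cut flows

Fix $y$, label the nodes so that $y_1\le\dots\le y_n$, and fix a partition of $\mathbb E$ into simple directed cycles. Let $S_k=\{1,\dots,k\}$.

Consider a cycle that meets both $S_k$ and its complement. An *excursion at level $k$* is a maximal run of consecutive nodes of this cycle in $S_k$, together with the edge by which the run leaves $S_k$. Its *rise* is the value of $y$ at its terminal node, which lies outside $S_k$, minus the value at its first node. Let $\Psi_k$ be the sum of $\psi(\text{rise})$ over all excursions at level $k$. Then $\Psi_0=\Psi_n=0$, and connectivity gives

$$\Psi_k\ge\psi(d_k)\qquad(1\le k<n).\tag{5}$$

Call an edge $(p,j)$ *descending* if $j<p$, and *ascending* otherwise. Let $D_p$ be the set of descending edges out of $p$. Each $e=(p,j)\in D_p$ is followed on its cycle by a level-$(p-1)$ excursion starting at $j$. Denote its rise by $c_e$.

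**Proposition 1.** *On a balanced digraph, $\|\mu\|_\infty\le\max_k\Psi_k$. Moreover, for $1\le p\le n$,*

$$\sum_{e\in D_p}\psi(c_e)\le\Psi_{p-1},\qquad \Psi_p\le\Psi_{p-1}+u_p+\sum_{e\in D_p}\omega(c_e).\tag{6}$$

*Proof.* Distinct edges out of $p$ lie on distinct cycles, which gives the first inequality in (6).

Passing from level $p-1$ to level $p$ affects only the cycles through $p$. Consider one of them, with outgoing edge $e=(p,j)$, and put $b=|y_j-y_p|$. Let $a$ be the rise of its level-$(p-1)$ excursion ending at $p$, with $a=0$ if there is none. There are three cases.

1. *The edge is ascending.* It contributes $\psi(b)$ to $u_p$. The rise $a$ is replaced by $a+b$, and $\psi(a+b)\le\psi(a)+\psi(b)$.

2. *The edge is descending, and the excursion starting at $j$ ends at $p$.* Then $c_e=b$ and this excursion disappears. The change $-\psi(b)$ equals the contribution of $e$ to $u_p$.

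3. *The edge is descending, and that excursion ends elsewhere.* Then $c_e\ge b$, and the rises $a$ and $c_e$ are replaced by the single rise $a-b+c_e$. By subadditivity and (4),
$$\psi(a-b+c_e)\le\psi(a)+\psi(c_e)-\psi(b)+\omega(c_e).$$

Summing over the cycles proves (6). In each case $b$ is at most the rise of some excursion, which proves the bound on $\mu$. ∎

### 3.2. The amplification inequality

**Theorem 1.** *Let $\psi$ be admissible and concave. On every balanced digraph with $m$ edges, and for every $y$,*

$$\|u\|_+\ge\Lambda^m(\|\mu\|_\infty).\tag{7}$$

*If $\psi(2z)/\psi(z)$ is nonincreasing for $z>0$, then $m$ may be replaced by $n$.*

*Proof.* We first note that, for $c\ge0$,

$$\psi(c)\le H<\Lambda(I)\quad\Longrightarrow\quad H+\omega(c)<I.\tag{8}$$

Indeed, the hypothesis forces $c<2z_I$, so $\omega(c)\le\omega(2z_I)=I-\Lambda(I)$.

Let $J=\|\mu\|_\infty$ and suppose that $\|u\|_+<\Lambda^m(J)$. List the descending edges $e_1,\dots,e_d$ in increasing order of their initial nodes, and put

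$$H_s=\|u\|_++\sum_{l\le s}\omega(c_{e_l}).$$

By (6), $\Psi_p\le H_s$ for $s=|D_1|+\dots+|D_p|$. Hence $\psi(c_{e_{s+1}})\le H_s$ for every $s<d$. Induction using (8) gives $H_s<\Lambda^{m-s}(J)$. Thus $\max_k\Psi_k\le H_d<J$, contradicting Proposition 1.

Under the additional hypothesis, $\omega/\psi$ is nondecreasing. If $\Psi_{p-1}\le H<\Lambda(I)$, then $c_e<2z_I$ for all $e\in D_p$, and (6) gives

$$H+\sum_{e\in D_p}\omega(c_e)\le H+H\,\frac{I-\Lambda(I)}{\Lambda(I)}<I.$$

The same induction now takes one step per node. ∎

To show sharpness, we use a *cell* with nodes $p,q,q',s$ and six edges

$$(p,s),\quad(s,q),\quad(s,q'),\quad(q',q),\quad(q,p),\quad(q,s).$$

The cell is simple and balanced. Set $y_q=y_{q'}=y_s-z_J$ and $y_p=y_s-2z_J$. Its edges then contribute $-J$ to $u_s$, contribute $\Lambda(J)$ to $u_p$, and contribute zero to $u_q$ and $u_{q'}$. We call $s$ its top and $p$ its bottom. A *chain of $k$ cells started at $J$* uses the parameters $J,\Lambda(J),\dots,\Lambda^{k-1}(J)$, with the bottom of each cell identified with the top of the next.

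**Proposition 2.** *Let $k\ge1$, $z>0$ and $J=\psi(z)$.*

*(i) Some simple balanced digraph with $6k+2$ edges has a profile with $\|\mu\|_\infty=J$ and $\|u\|_+=\Lambda^k(J)$.*

*(ii) There is a simple balanced digraph $\mathcal G_k$ with $5k$ nodes, at most $10k$ edges and out-degrees at most three, together with a node $r$ and a profile $v$, such that*

$$v_r-\min_i v_i\ge kz,\qquad F_i(v)\le\Lambda^k(J)/k\quad(i\ne r).$$

*The only neighbor of $r$ has value $v_r-z$.*

*Proof.* (i) Join a node $r$ by a link with drop $z$ to the top of a chain of $k$ cells started at $J$. The contributions cancel at every node except $r$, where $u_r=-J$, and the last bottom node, where $u=\Lambda^k(J)$.

(ii) Replace that link by a path of $k$ links, each with drop $z$. Below the chain, attach a descending path of $k-1$ links on which $|\mu|$ equals $j\Lambda^k(J)/k$ for $j=k-1,\dots,1$. Then $F_i(v)=\Lambda^k(J)/k$ at the $k$ nodes of the lower path, and $F_i(v)=0$ at all other nodes except $r$. ∎

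Thus (7) is sharp up to a constant factor in the number of iterations. We now turn to its dynamical consequences.

**Problem 1.** *How do $T^s$ and $T^a$ depend on the controller, and for which controllers are they polynomial in $m$?*

## 4. Convergence times over balanced digraphs

### 4.1. Concave controllers

Define

$$\tau(k,R)=\frac{kR}{\Lambda^k(\psi(R/k))}.$$

**Theorem 2.** *Let $\psi$ be admissible and concave, and let $m\ge20$.*

*(i) For every $R>0$,*
$$\tfrac12\,\tau(\lfloor m/10\rfloor,R)\le T^s(m,R)\le\tfrac12\,\tau(2m,R).$$

*(ii) Let $k=\lfloor m/20\rfloor$. Then $T^a(m,R)\ge\frac12\tau(k,R/2)$. If $\psi$ is $L$-Lipschitz, then also $T^a(m,R)\le mL\,\tau(2m,R)^2/(4\pi)$.*

*(iii) If $\psi$ is bounded, then, with the same $k$,*
$$\frac{k}{4\Lambda^k(\psi_\infty)}\le\liminf_{R\to\infty}\frac{T^a(m,R)}R\le\limsup_{R\to\infty}\frac{T^a(m,R)}R\le\frac{m}{2\Lambda^m(\psi_\infty)}.$$

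*All lower bounds hold on simple digraphs with out-degrees at most three.*

*Proof.* If $\operatorname{osc}y\ge R/2$, some edge has $|\zeta_e|\ge R/(2m)$. By Theorem 1, Lemma 2(i) applies with $J=\Lambda^m(\psi(R/(2m)))$. Since $mR/J\le\frac12\tau(2m,R)$, the upper bounds in (i) and (ii) follow.

Proposition 2(ii) with $z=R/k$ and Lemma 2(ii) give $T^s(10k,R)\ge\frac12\tau(k,R)$ for every $k\ge1$. Together with Lemma 2(iii), this proves all the lower bounds.

For the upper bound in (iii), fix $\rho>0$ and put $t_\rho=m\rho/\Lambda^m(\psi(\rho/(2m)))$, so that $T^s(m,\rho)\le t_\rho$. No agent moves faster than $m\psi_\infty$. Suppose that

$$\operatorname{osc}x(0)\ge\rho+m\psi_\infty t_\rho.$$

Then an initially maximal agent stays at or above $\min x(0)+\rho$ until time $t_\rho$. Compare $x$ with the solution in which this agent is held at that level and the others start at $\min x(0)$. By Lemma 1, the minimum rises by at least $\rho/2$ within time $t_\rho$. Symmetrically, the maximum falls by at least $\rho/2$.

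Repeating this argument gives $T^a(m,R)\le(1+R/(2\rho))t_\rho$ for all large $R$. Divide by $R$, let $R\to\infty$, and then let $\rho\to\infty$. ∎

For $\psi(z)=z$, the map $\Lambda$ is the identity and (i) recovers the order $m^2$. For other controllers, the price of directed coupling is the decay of the orbit of $\Lambda$.

### 4.2. A criterion for polynomial convergence

We now drop concavity. Let $\psi$ be odd, with all difference quotients in $[1,K]$. Any other positive lower bound reduces to this case by rescaling time. Measure the failure of additivity at scale $s$ by

$$\Omega(s)=\max_{0\le a,b\le s}|\psi(a)+\psi(b)-\psi(a+b)|.$$

**Theorem 3.** *For such a controller, the following statements are equivalent.*

*(a) $\sup_R T^s(m,R)$ is bounded by a polynomial in $m$.*

*(b) $\sup_R T^a(m,R)$ is bounded by a polynomial in $m$.*

*(c) There is an integer $N$ such that, for every integer $M\ge2$ and every $z>0$, some $s\in[z,M^Nz]$ satisfies $\Omega(s)<s/M$.*

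*Proof.* Lemma 2(iii) shows that (b) implies (a).

**(c) implies (a) and (b).** The excursions and the three cases of Proposition 1 do not depend on concavity. Put $H_0=\|u\|_+$ and $H_{j+1}=H_j+\Omega(H_j)$. The increments of this sequence are nondecreasing. Let $m_p$ count the edges whose initial node lies in $S_p$. We claim that

$$\Psi_p\le\sum_{i\le p}u_i+H_{2m_p}-H_0.\tag{9}$$

This holds for $p=0$. Assume it at level $p-1$. Since $\psi(c)\ge c$ for $c\ge0$, all rises at that level are at most $H_{2m_{p-1}}$.

First process the descending edges out of $p$. Case 2 causes no error, and Case 3 causes an error of at most $2\Omega(H_{2m_{p-1}})$. For the moment, regard each ascending edge out of $p$ as a separate piece with its own rise. With $j=2m_{p-1}+2|D_p|$, the sum of $\psi(\text{rise})$ over all pieces is at most

$$\sum_{i\le p}u_i+H_j-H_0\le H_j.$$

All these rises are nonnegative, so each is at most $H_j$. Joining an ascending edge to its preceding excursion therefore causes an error of at most $\Omega(H_j)$. This proves (9), and hence $\|\zeta\|_\infty\le H_{2m}$.

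If $H_0=0$, then $\zeta=0$. Otherwise, consider any $s\in[2H_0,H_{2m}]$, and choose $j<2m$ with $H_j\le s\le H_{j+1}$. Then

$$s/2\le s-H_0\le(j+1)\Omega(H_j)\le2m\,\Omega(s).$$

Condition (c) with $M=4m$ and $z=2H_0$ now forces $H_{2m}<2(4m)^NH_0$. Thus Lemma 2(i) applies with $J=R/(4m)^{N+1}$, giving (a) and (b).

**(a) implies (c).** Suppose (c) fails. For every $N$ there are $M\ge2$ and $z>0$ such that $\Omega(s)\ge s/M$ throughout $[z,M^Nz]$.

Fix $s$ in this interval. Put $Q=\lceil4KM\rceil$ and $h=s/Q$. Round a maximizing pair in $\Omega(s)$ down to multiples of $h$. This changes the additivity error by at most $2Kh$, so the error remains at least $s/(2M)$. It is a signed sum of three terms of the form $\psi(\ell h)-\ell\psi(h)$. Hence some integer $2\le\ell\le2Q$ satisfies

$$|\psi(\ell h)-\ell\psi(h)|\ge s/(6M).$$

Let $P>P'$ be the two numbers $\psi(\ell h)$ and $\ell\psi(h)$. With $\eta=1/(24KM)$, we have

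$$s/(6M)\le P\le2Ks,\qquad P'\le(1-2\eta)P.$$

Form a balanced digraph on $\{0,\dots,\ell\}$ from the following edges:

- one edge $(0,\ell)$;
- $i$ copies of $(i,i-1)$, for $1\le i\le\ell$;
- $i$ copies of $(i,i+1)$, for $1\le i<\ell$.

It has $\ell^2+1$ edges. The profile $y_i=ih$ gives $u_0=\psi(\ell h)$, $u_\ell=-\ell\psi(h)$ and zero elsewhere. Either this profile or its negative therefore has input $-P$ at its top node and $P'$ at its bottom node.

Let $J=2Ks/\eta$, so that $P\le\eta J$. Connect $\lceil J/P\rceil$ copies of this digraph in parallel between common top and bottom nodes. The resulting stage has $O_K(M^4)$ edges. Its top input is at most $-J$, and its bottom input is at most

$$(J+P)(1-2\eta)\le(1-\eta)J.$$

Now set $J_0=2KM^Nz/\eta$ and $J_j=(1-\eta)^jJ_0$. A stage for $J_j$ exists whenever $J_j\ge M^{-N}J_0$. Stack these stages until this inequality fails, which takes $O_K(NM\ln M)$ stages. Join the top to a leader by a link with drop $R=\psi^{-1}(J_0)\ge J_0/K$. Every other node then has input at most $M^{-N}J_0$. Lemma 2(ii) gives, for an integer $C$ depending only on $K$,

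$$\sup_R T^s(CNM^6,R)\ge M^N/(2K).\tag{10}$$

A bound $\sup_RT^s(m,R)\le m^D$ would imply $2^{N-6D}\le2K(CN)^D$ for all $N>6D$, which is false. ∎

Parallel edges are not needed for this theorem. Subdividing $(i,j)$ by a node with value $y_j$ preserves all inputs and gives the new node zero input.

Condition (c) says that every wide range of scales must contain a scale at which $\psi$ is nearly additive. Suppose, for example, that for some $\gamma\in(0,1]$ we have $\psi(z)=\kappa_0z+O(z^{1+\gamma})$ as $z\downarrow0$ and $\psi(z)=\kappa_\infty z+O(z^{1-\gamma})$ as $z\to\infty$. Then $\Omega(s)/s=O(\min(s,1/s)^\gamma)$, and for large $N$ an endpoint of each interval satisfies (c).

In contrast, suppose that $\psi$ has slopes in $[1,K]$, is not linear, and satisfies $\psi(\lambda z)=\lambda\psi(z)$ for some $\lambda>1$. This is the scaling symmetry of a logarithmic quantizer. Since $\Omega$ is nondecreasing, nonzero and obeys the same scaling, $\Omega(s)/s$ is bounded away from zero. Thus (10) holds with one fixed $M$ and every $N$. Both worst-case times grow at least exponentially in $m$, however close $K$ is to one.

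## 5. Case studies

### 5.1. The finite-time protocol

Let $\psi(z)=\operatorname{sgn}(z)|z|^\alpha$ with $0<\alpha<1$. The *settling time* is the first time at which $\operatorname{osc}x=0$. On undirected graphs it is $O_\alpha(n^2R^{1-\alpha})$, as follows by summing the halving times of Section 2.1.

**Theorem 4.** *Consider leaderless networks with $\operatorname{osc}x(0)\le R$. The worst-case settling time over balanced digraphs with at most $n$ nodes, parallel edges allowed, is*

$$\Theta_\alpha\big(R^{1-\alpha}\,2^{(1-\alpha)n/2}\big).$$

*Over simple balanced digraphs with out-degrees at most three, it is at least $c_\alpha R^{1-\alpha}2^{(1-\alpha)n/6}$ for some $c_\alpha>0$.*

*Proof.* Put $\beta=2^{1-\alpha}$, so that $\omega=(\beta-1)\psi$ and $\Lambda(J)=J/\beta$. By (6), $\Psi_p\le\beta\Psi_{p-1}+u_p$. Together with (5), this yields

$$d_k^\alpha\le\sum_{p\le k}\beta^{k-p}u_p.$$

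We integrate using weighted sums of sorted states, a device of Hendrickx and Tsitsiklis (2013). Break ties between states by their velocities. Then $u_p$ is the right derivative of the $p$-th smallest state, which is locally Lipschitz in time and stays in an interval of length $R$. Hence

$$\int_0^\infty d_k^\alpha\,dt\le\frac{R\beta^k}{\beta-1}.$$

Applying this to $-x$ gives the same bound with $\beta^{n-k}$. Use the smaller bound for each $k$. By subadditivity,

$$\int_0^\infty(\operatorname{osc}x)^\alpha\,dt\le\frac{2R\beta^{n/2+1}}{(\beta-1)^2}.$$

The halving time is therefore $O_\alpha(R^{1-\alpha}\beta^{n/2})$. Summing over the amplitudes $2^{-j}R$ proves the upper bound.

For the lower bound, take nodes $q_0,\dots,q_k,s$ and the following edges:

- one edge $(q_0,s)$;
- $2^{j-1}$ copies each of $(q_j,q_{j-1})$ and $(q_j,s)$, for $1\le j\le k$;
- $2^k$ copies of $(s,q_k)$.

This digraph is balanced. Set $v_s=0$ and $v_{q_j}=-2^{-j}z$. The inputs are $z^\alpha$ at $q_0$, $-\beta^kz^\alpha$ at $s$, and zero elsewhere. Link $s$ to a leader at height $R$, and choose $z$ so that $\beta^kz^\alpha=R^\alpha$. Lemma 2(ii) gives a halving time of at least $R^{1-\alpha}\beta^k/2$. Gluing two copies gives a leaderless network with $2k+5$ nodes and the same lower bound at amplitude $2R$.

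For simple digraphs, use Proposition 2(i) with $z=R$ instead. The same argument gives the same time with $6k+3$ nodes. ∎

### 5.2. Saturating and sinusoidal controllers

For $\psi=\tanh$, we have $\Lambda(J)=J/(1+J^2/4)$, and so

$$\Lambda(J)^{-2}=J^{-2}+\tfrac12+J^2/16.$$

Thus $\Lambda^k(1)=\Theta(k^{-1/2})$. By Theorem 2(iii), the leaderless halving time is $\Theta(m^{3/2}R)$ once $R$ is sufficiently large in terms of $m$. For the hard saturation $\operatorname{sat}(z)=\max(-1,\min(z,1))$, the map $\Lambda$ is the identity and the corresponding order is $mR$.

The exponent $3/2$ also governs the Kuramoto network

$$\dot\theta_i=w_i+b\sum_{(i,j)\in\mathbb E}\sin(\theta_j-\theta_i),\qquad |w_i|\le1,\quad b>0.$$

A *cohesive locked state* is a solution in which all phases rotate at one constant frequency $\lambda$ and adjacent phases are at circular distance less than $\pi/2$.

**Theorem 5.** *If $b>2n\sqrt{1+n/3}$, a cohesive locked state exists on every balanced digraph with $n$ nodes, for all $|w_i|\le1$. For each $k\ge1$, there is a simple balanced digraph with $10k-1$ nodes and out-degrees at most three, and a choice of $w$, for which none exists when $b<k\sqrt{1+k/4}$.*

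*Proof.* Let $\psi=\sin$ on $[-\pi/2,\pi/2]$, extended by $\pm1$ outside. It is concave. For $z>0$, the ratio $\psi(2z)/\psi(z)$ equals successively $2\cos z$, $1/\sin z$ and $1$, so it is nonincreasing. Also $\Lambda(J)=J\sqrt{1-J^2/4}$, which gives $\Lambda(J)^{-2}=J^{-2}+(4-J^2)^{-1}$. Hence

$$1+k/4\le\Lambda^k(1)^{-2}\le1+k/3.$$

For existence, let $\gamma>0$. The map $v\mapsto v+h(w+bF(v)-\gamma v)$ is a contraction in $\|\cdot\|_\infty$ for small $h>0$. Its fixed point satisfies $\gamma v=w+bF(v)$. Evaluation at a maximal and a minimal coordinate gives $\|\gamma v\|_\infty\le1$, so $\|F(v)\|_+\le2n/b$.

By continuity, there is $J<1$ with $\Lambda^n(J)>2n/b$. Theorem 1 then bounds all edge differences by $\arcsin J$, uniformly in $\gamma$. Along a subsequence $\gamma\to0$, the differences $v_i-v_1$ converge and all $\gamma v_i$ tend to a common $\lambda$. The limit is a cohesive locked state.

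For nonexistence, take $\mathcal G_k$ and $v$ from Proposition 2(ii) with $z=\pi/2$. Glue two copies at $r$. Set $w=-1$ on the first copy and $w=1$ on the second, except that $w_r=0$.

Suppose a cohesive locked state exists. The cycles of the underlying undirected graph are generated by triangles, around which its phases cannot wind. They therefore lift to real numbers $\theta_i$ with edge differences less than $\pi/2$. After interchanging the copies and changing signs if necessary, we may assume $\lambda\ge0$. Then $F_i(\theta)\ge1/b$ at every node $i\ne r$ of the first copy.

Among these nodes, choose $i$ maximizing $\theta_i-v_i$. Each edge $(i,j)$ with $j\ne r$ contributes no more to $F_i(\theta)$ than to $F_i(v)$. The same holds for an edge to $r$, whose contribution to $F_i(v)$ is $1$. Thus $1/b\le F_i(v)\le\Lambda^k(1)/k$, and $b\ge k\sqrt{1+k/4}$. ∎

On undirected graphs, the same existence proof with (2) shows that $b>2n$ suffices.

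### 5.3. Concave controllers with fixed passivity indices

Fix $K>1$. The sector condition $z\le\psi(z)\le Kz$ for $z\ge0$ makes an odd controller input strictly passive with index at least $1$, and output strictly passive with index at least $1/K$. On undirected graphs it guarantees agreement halving time at most $2n^2$.

**Proposition 3.** *Taking suprema over $R$ and over all admissible concave controllers in this sector, both $T^s(m,R)$ and $T^a(m,R)$ are $\exp(\Theta_K(\sqrt m))$ as $m\to\infty$.*

*Proof.* These controllers are $K$-Lipschitz. By Theorem 2, it suffices to prove the corresponding estimate for $\tau(k,R)$.

Let $J_j=\Lambda^j(\psi(R/k))$, $s_j=\ln J_j$ and $\delta_j=s_j-s_{j+1}$. The function $g(s)=\ln\psi^{-1}(e^s)-s$ is continuous and nondecreasing, with values in $[-\ln K,0]$. The definition of $\Lambda$ gives

$$\delta_j=g(s_{j+1})-g(s_j-\ln2).$$

For fixed $s$, the indices $j$ with $s_j-\ln2\le s\le s_{j+1}$ give nonoverlapping intervals $[s_{j+1},s_j]$ inside $[s,s+\ln2]$. Therefore

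$$\sum_j\delta_j^2=\int\sum_{j:\ s_j-\ln2\le s\le s_{j+1}}\delta_j\,dg(s)\le\ln2\,\ln K.$$

By Cauchy–Schwarz, $\tau(k,R)\le k^2J_0/J_k\le k^2\exp\sqrt{k\ln2\ln K}$.

Conversely, for large $k$ put $\gamma=\sqrt{\ln K/(k\ln2)}$, $\alpha=1-\gamma$ and $z_1=(\alpha K)^{1/\gamma}$. Let $\psi(z)=Kz$ on $[0,1]$ and $\psi(z)=Kz^\alpha$ on $[1,z_1]$, and continue with slope one. This controller is concave and lies in the sector.

Take $R=kz_1$, so that $J_0=z_1/\alpha$. Since $\Lambda(J)=2^{-\gamma}J$ on $[2K,J_0]$, we have $J_k\le\max(2^{-\gamma k}J_0,2K)$. Hence, for some $c_K>0$,

$$\tau(k,R)\ge k^2\min\Big(\alpha2^{\gamma k},\frac{z_1}{2K}\Big)\ge c_K\,k^2\exp\sqrt{k\ln2\ln K}.\qquad∎$$

The extremal controller in this proposition depends on the network size.

## 6. Concluding remarks

Balance does not preserve the speed of consensus under nonlinear edge controllers, even when they are passive, odd and identical. For concave controllers, the loss is measured by the iterates of $\Lambda$. For controllers with slopes between two positive constants, Theorem 3 identifies exactly when the convergence time stays polynomial.

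The results concern static controllers and fixed digraphs. The general leaderless upper bound in Theorem 2(ii) is essentially the square of the bound with a leader, and we do not know whether the square can be removed. The exact exponential rate in Theorem 4 uses integer weights, and the exact rate on simple digraphs remains open.
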